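# Funnel control with input filter for nonlinear systems with output-dependent gain and quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative-free funnel controller of Dennstädt, Schaa and Berger for nonlinear multi-input, multi-output systems of relative degree two. Its feasibility is known for a constant gain matrix and nonlinearities that are bounded in terms of the output. We prove that the unchanged controller tolerates every continuously differentiable, output-dependent, positive definite gain matrix, together with subquadratic growth in the unmeasured velocity. Homogeneous quadratic terms are admissible if the funnel satisfies a non-trapping condition. This condition always holds for a single output. For several outputs it holds below an explicit funnel radius, whose constant is optimal. For fully actuated mechanical systems with constant reference and funnel, the critical radius is determined exactly. For higher relative degree and constant gain, the controller of Schaa and Berger is shown to tolerate quadratic growth of any size in the first output derivative.

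## 1. Introduction

*Funnel control* goes back to Ilchmann et al. (2002). It keeps the tracking error of an unknown system within prescribed bounds by raising the gain near these bounds. For relative degree larger than one, the standard designs feed back derivatives of the output, see Berger et al. (2018, 2021). Designs that measure only the output use a filter with backstepping (Ilchmann et al., 2007) or a funnel pre-compensator (Berger and Reis, 2018; Lanza, 2022).

A particularly simple alternative is the *input filter* of Dennstädt et al. (2025, Thm. 4) for relative degree two. Schaa and Berger (2026, Thm. 2) extended it to arbitrary relative degree and to Lipschitz references. Both theorems assume that the gain matrix is constant and that the nonlinearity is bounded whenever the output is bounded. This rules out configuration-dependent inertia, Coriolis forces and aerodynamic drag.

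Such effects are covered by designs with a parameter that has to be matched to the plant, such as the high-gain observers of Chowdhury and Khalil (2019) and Dimanidis et al. (2020). For Euler–Lagrange systems, Paul and Jagtap (2026) use a sufficiently small artificial delay, and Gkesoulis et al. (2026) use a sufficiently accurate differentiator. These two results need no growth condition, but their thresholds depend on bounds for the forces, the reference and the initial data. Paul and Jagtap also point out the restriction of input filters to constant gain matrices.

The present paper relaxes both assumptions without changing the controller or restricting its parameters.

- For relative degree two, we admit an output-dependent positive definite gain, a homogeneous quadratic term in $\dot y$ and subquadratic perturbations, provided that the funnel is *non-trapping* (Theorem 4).
- Every funnel is non-trapping if the quadratic term is absent or the output is scalar. In general, an explicit bound on the radius suffices (Proposition 5). The condition does not involve the perturbations or the initial velocity.
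- For mechanical systems with linearly bounded perturbations, the error stays in every funnel for all time. Uniform bounds need the non-trapping condition only as $t\to\infty$ (Theorem 7).
- The radius bound and the exponent two are optimal. For mechanical systems with constant reference and funnel, the critical radius is the one at which the funnel begins to contain a complete geodesic (Section 4).
- For relative degree at least three and constant gain, any quadratic growth in $\dot y$ is admissible (Theorem 12).

The two theorems cited above are special cases. We do not prove that the non-trapping condition is necessary for every system of the class.

Several ideas are borrowed. The variable $p$ below adapts the variable $\zeta$ of Dennstädt et al. (2025), and the barrier estimates are standard in funnel control. Deriving a priori bounds from a rescaling and a Liouville property follows Gidas and Spruck (1981). The resulting limit system is related to the sweeping process of Moreau (1977). The radius bound parallels the smallness conditions for quadratic growth in boundary value problems (Hartman, 1960) and in elliptic systems (Wiegner, 1976; Hildebrandt and Widman, 1977), where circular motions are the classical counterexamples.

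**Nomenclature.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathcal B(y_c,R)$ for the closed ball with centre $y_c$ and radius $R$. The symbols $\mathcal C^k$, $L^k$, $L^k_{\rm loc}$ and $W^{1,\infty}$ denote the usual function spaces. A matrix $\Gamma$, not necessarily symmetric, is *positive definite* if $\langle v,\Gamma v\rangle>0$ for $v\ne0$. For a continuous function $v$ on $[0,t]$, let
$$[v]_t:=\max_{0\le\tau\le t}\Big(\int_{\max\{0,\tau-1\}}^{\tau}|v|^2\Big)^{1/2}.$$
In proofs, $C$ and $\mu$ are positive constants that may change from line to line.

## 2. Problem formulation

### 2.1 System class

We consider systems
$$\begin{aligned}\ddot y(t)&=Q(y(t),\dot y(t))+f\big(\mathbf T(y,\dot y)(t)\big)+\Gamma(y(t))u(t),\\ y|_{[0,t_0]}&=y^0\in\mathcal C^1([0,t_0],\mathbb R^m),\end{aligned}\tag{1}$$
with $u(t),y(t)\in\mathbb R^m$ and $t_0\geq0$. If $t_0=0$, the initial datum is the pair $(y(0),\dot y(0))$.

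An operator $\mathbf T:\mathcal C(\mathbb R_{\ge0},\mathbb R^n)\to L^\infty_{\rm loc}([t_0,\infty),\mathbb R^q)$ is *causal* if $\mathbf T(x)|_{[t_0,t]}$ depends only on $x|_{[0,t]}$. It is *locally Lipschitz* if for every $t\ge t_0$ and $\bar x\in\mathcal C([0,t],\mathbb R^n)$ there are $h,\rho,c>0$ such that
$$\operatorname*{ess\,sup}_{[t,t+h]}|\mathbf T(x)-\mathbf T(\tilde x)|\le c\max_{[t,t+h]}|x-\tilde x|$$
for all continuous extensions $x,\tilde x$ of $\bar x$ whose distance from $\bar x(t)$ is less than $\rho$ on $[t,t+h]$.

**Definition 1.** System (1) belongs to the class $\mathcal Q^m$ if the following hold.

1. $\Gamma\in\mathcal C^1(\mathbb R^m,\mathbb R^{m\times m})$, and $\Gamma(y)$ is positive definite for every $y$.
2. $Q$ is continuous, and $Q(y,\lambda v)=\lambda^2Q(y,v)$ for all $\lambda\ge0$.
3. $f$ is continuous, and $\mathbf T$ is causal and locally Lipschitz.
4. For all $c_0,\varepsilon>0$ there is $c_1>0$ such that every continuous $x=(x_1,x_2)$ with $\sup|x_1|\le c_0$ satisfies, for $t_0\le s\le t\le s+1$,
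$$\int_s^t|f(\mathbf T(x))|\le\varepsilon\int_s^t|x_2|^2+c_1\sqrt{t-s}\,\big(1+[x_2]_t\big).\tag{2}$$

**Remark 2.** Condition (2) holds for terms that are bounded by $c(1+|\dot y(t)|^\alpha)$, with $0\le\alpha<2$, while $y$ is bounded. It also holds for terms of linear growth in a delayed velocity, or in an internal state with $|\eta(t)|\le c\,(1+\int_0^te^{-\lambda(t-\tau)}|\dot y(\tau)|\,d\tau)$, $\lambda>0$. The systems of Dennstädt et al. (2025) belong to $\mathcal Q^m$, with $Q=0$ and constant $\Gamma$. Their linear terms $R_1y+R_2\dot y$ are absorbed into $f$ by passing to the operator $x\mapsto(x,\mathbf T(x))$.

Let $\partial_v$ denote the derivative in direction $v$, and put
$$M(y):=\Gamma(y)^{-1},\qquad G(y,v):=M(y)Q(y,v)+\big(\partial_vM(y)\big)v.$$
The matrix $M(y)$ is positive definite, and $G$ is positively homogeneous of degree two in $v$. With $F:=f(\mathbf T(y,\dot y))$, system (1) reads
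$$\tfrac{d}{dt}\big(M(y)\dot y\big)=G(y,\dot y)+M(y)F+u.\tag{3}$$

We call the system *mechanical* if $M$ is symmetric and
$$\langle v,G(y,v)\rangle\le\tfrac12\big\langle v,(\partial_vM(y))v\big\rangle\quad\text{for all }y,v.\tag{4}$$
This says that the kinetic energy $\frac12\langle\dot y,M(y)\dot y\rangle$ does not increase along *free motions*, that is, solutions of $\ddot y=Q(y,\dot y)$. For a fully actuated Euler–Lagrange system with inertia matrix $M$, we have $G=\frac12\nabla_y\langle v,M(y)v\rangle$. Then (4) is an equality, and the free motions are the geodesics of the metric $M$.

### 2.2 Control objective

Let $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, and let $\varphi$ belong to
$$\mathcal G:=\{\varphi\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R)\mid\inf\varphi>0\}.$$
The error $e=y-y_{\rm ref}$ is to satisfy $\varphi(t)|e(t)|<1$ for all $t\ge t_0$, with bounded input and without measuring $\dot y$.

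The balls $\mathcal B(y_{\rm ref}(t),1/\varphi(t))$, $t\geq t_0$, are the *sections* of the funnel. A ball $\mathcal B(y_c,R)$ is a *limit section* if $(y_c,R)$ is an accumulation point of $(y_{\rm ref}(t),1/\varphi(t))$ as $t\to\infty$.

At very high speed, the closed loop will turn out to behave like the system
$$\begin{gathered}M(Y)Y'=P-\kappa\,(Y-y_c),\qquad P'=G(Y,Y'),\\ |Y-y_c|\le R,\qquad\kappa\ge0,\qquad\kappa\,(R-|Y-y_c|)=0.\end{gathered}\tag{5}$$
Here $Y$ and $P$ are locally absolutely continuous, $\kappa$ is measurable, and the relations hold almost everywhere. Inside the ball $Y$ is a free motion, and $\kappa$ prevents it from leaving.

**Definition 3.** The ball $\mathcal B(y_c,R)$ is *non-trapping* if every bounded solution $(Y,P)$ of (5) on $(-\infty,0]$ is constant.

This property depends only on $Q$, $\Gamma$ and the ball.

## 3. Controller design

We use the controller of Dennstädt et al. (2025):
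$$\boxed{\begin{aligned}\dot\xi&=-\xi+u,\quad\xi(t_0)=\xi^0,&\qquad N&=\frac{e}{1-\varphi^2|e|^2},\\ u&=\frac{-\theta}{\hat\theta^2-|\theta|^2},&\theta&=\xi+N.\end{aligned}}\tag{6}$$
A *solution* of (1), (6) on $[0,\omega)$, $\omega\in(t_0,\infty]$, has the given initial data and satisfies $\varphi|e|<1$ and $|\theta|<\hat\theta$ on $[t_0,\omega)$. On that interval, $(y,\dot y,\xi)$ is locally absolutely continuous and the equations hold almost everywhere. A solution is *maximal* if it has no proper extension.

**Theorem 4.** *Consider a system (1) of class $\mathcal Q^m$. Let $\varphi\in\mathcal G$, $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ and $\hat\theta>0$, and let the initial data satisfy*
$$\varphi(t_0)|e(t_0)|<1,\qquad|\xi^0+N(t_0)|<\hat\theta.\tag{7}$$
*Assume that all sections and limit sections are non-trapping. Then (1), (6) has a maximal solution, and every maximal solution has the following properties.*

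*(i) $\omega=\infty$.*

*(ii) The signals $u$, $\xi$ and $\dot y$ are bounded.*

*(iii) $\sup_{t\ge t_0}\varphi(t)|e(t)|<1$.*

The hypothesis can be checked as follows.

**Proposition 5.** *For a system of class $\mathcal Q^m$, the ball $\mathcal B=\mathcal B(y_c,R)$ is non-trapping in each of the following cases.*

*(a) $m=1$.*

*(b) $Q=0$.*

*(c) $|G(y,v)|\le a\langle v,M(y)v\rangle$ on $\mathcal B\times\mathbb R^m$, and $aR<1$.*

*(d) The system is mechanical, and there is no free motion $\mathbb R\to\mathcal B$ with constant positive kinetic energy.*

In cases (a) and (b), Theorem 4 therefore holds for every funnel and needs no quantitative knowledge of the system. A constant $a$ as in (c) exists on every compact set. So, for any system of the class and any reference, all sufficiently narrow funnels are covered.

### 3.1 Preliminary estimates

We repeatedly use a barrier estimate. Suppose that $w$ is absolutely continuous on $[t_0,t_1]$, that $|w|<1$, and that $\langle w,\dot w\rangle\le\beta-\mu|w|^2/(1-|w|^2)$ almost everywhere. Then
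$$\frac1{1-|w|^2}\le\max\Big\{\frac1{1-|w(t_0)|^2},\,1+\frac\beta\mu\Big\},\tag{8}$$
because $|w|$ decreases wherever the left side exceeds $1+\beta/\mu$.

Put $z:=\varphi e$ and $\Phi(z):=-\frac12\log(1-|z|^2)$, so that $\nabla\Phi(z)=\varphi N$.

**Lemma 6.** *Let $y\in\mathcal C^1([t_0,\omega),\mathbb R^m)$ satisfy $|z|<1$ and*
$$M(y)\dot y=p-N+b,$$
*where $p$ is locally absolutely continuous and $b$ is bounded. Define*
$$\delta:=\Big|\frac p{|p|}-z\Big|,\qquad D:=\varphi\big(|p|-\langle p,z\rangle\big)+\Phi(z),$$
*with $\delta:=0$ where $p=0$. Then there is $C>0$ such that, for $t_0\le s\le t<\omega$,*
$$\frac1{1-|z(t)|^2}+|\dot y(t)|\le C\Big(1+\max_{[t_0,t]}|p|\Big),\tag{9}$$
$$|p|\delta\le C(1+|\dot y|),\qquad0\le D\le C|p|\delta+\Phi(z),\tag{10}$$
$$\int_s^t|\dot y|^2\le C\Big(D(s)+t-s+\int_s^t\delta|\dot p|\Big).\tag{11}$$

**Proof.** The output is bounded, so $\Gamma(y)$ and $M(y)$ are bounded and uniformly positive definite. We have $\dot z=\varphi\dot y+b_1$, where $b_1=\dot\varphi e-\varphi\dot y_{\rm ref}$ is bounded. Hence
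$$\dot z=-\frac{\Gamma z}{1-|z|^2}+\varphi\Gamma(p+b)+b_1.$$
Now (8) bounds the first term in (9), and $\dot y=\Gamma(p-N+b)$ bounds the second.

The map $w\mapsto w-|w|z$ has Lipschitz constant at most 2. Its value at $N$ has norm $|N|(1-|z|)\le1/\varphi$. Therefore $|p|\delta\le1/\varphi+2|M\dot y-b|$, which is the first part of (10). The second part follows from $|p|-\langle p,z\rangle=\langle p,p/|p|-z\rangle$.

Almost everywhere on $\{p=0\}$, the derivatives of $p$ and $|p|$ vanish. Thus, almost everywhere,
$$\begin{aligned}\dot D&\le\delta\,|\dot\varphi p+\varphi\dot p|-\varphi\langle p-N,\dot z\rangle\\&\le C\delta|\dot p|+C(1+|\dot y|)-\varphi\langle M\dot y-b,\varphi\dot y+b_1\rangle\\&\le C\delta|\dot p|+C-\mu|\dot y|^2.\end{aligned}$$
Integration and $D(t)\ge0$ give (11). ∎

### 3.2 Proof of Theorem 4

The non-trapping hypothesis is used only in Step 4.

*Step 1: Existence and continuation.* The right side of the closed loop is a continuous function of $t$, $(y,\dot y,\xi)$ and the value of $\mathbf T$, on the set where $|z|<1$ and $|\theta|<\hat\theta$. Take a history on $[0,t_1]$ that ends in this set. By the local Lipschitz property, $\mathbf T$ is bounded and continuous on the continuations that stay close to the endpoint for a short time. Schauder's theorem, applied to the integral equation, gives a local continuation. Zorn's lemma gives a maximal solution.

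Fix a maximal solution. Its output is bounded, so by causality (2) applies along it, with $c_1$ independent of $t<\omega$.

Suppose that $\dot y$ is bounded, $\sup|z|<1$ and $\sup|\theta|<\hat\theta$. If $\omega$ were finite, then $\ddot y$ and $\dot\xi$ would be integrable by (2). The solution would have a limit at $\omega$ in the above set and could be continued. Hence $\omega=\infty$ in this case.

*Step 2: It suffices to bound $p:=M(y)\dot y-\xi$.* By (3) and (6),
$$\begin{aligned}M\dot y&=p-N+\theta,\\ \dot p&=G(y,\dot y)+MF+\xi=-p+M\dot y+G(y,\dot y)+MF.\end{aligned}\tag{12}$$
So Lemma 6 applies with $b=\theta$. If $p$ is bounded, then (9) shows that $\sup|z|<1$ and that $\dot y$ is bounded. Consequently $N$, $\dot N$ and $\xi=\theta-N$ are bounded. Moreover,
$$\dot\theta=\dot N-\xi-\frac\theta{\hat\theta^2-|\theta|^2}.\tag{13}$$
Estimate (8) for $w=\theta/\hat\theta$ gives $\sup|\theta|<\hat\theta$, so $u$ is bounded. With Step 1, this proves (i)–(iii).

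*Step 3: A lower bound at large values of $p$.* If $|p|$ attains a value $K>2+2|p(t_0)|$, let $t_K$ be the first time at which it does. By (9),
$$|\dot y|+|\xi|+\frac1{1-|z|^2}\le CK,\qquad\Phi(z)\le C\log K\qquad\text{on }[t_0,t_K].\tag{14}$$
Here and below, constants are independent of $K$. We show that there are $\varepsilon_0,K_0>0$ such that every attained value $K\ge K_0$ satisfies
$$\max_{[t_0,t_K]}|p|\delta+[\dot y]_{t_K}>\varepsilon_0K.\tag{15}$$

Suppose that the left side is at most $\varepsilon K$, where $\varepsilon\le1$. Let $s_K$ be the smallest $s\ge\max\{t_0,t_K-1\}$ such that $|p|\ge K/2$ on $[s,t_K]$. Then $s_K=t_K-1$ or $|p(s_K)|=K/2$. In both cases,
$$e^{-(t_K-s_K)}|p(s_K)|\le K/2.$$
Put $J:=\int_{s_K}^{t_K}|\dot y|^2$. From (12) and (2), the latter used with coefficient 1, we get
$$\int_{s_K}^{t_K}|\dot p+p|\le C(1+J+\varepsilon K).$$
Variation of constants therefore yields
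$$K/2\le C(1+J+\varepsilon K).\tag{16}$$

On $[s_K,t_K]$ we have $\delta\le2\varepsilon$, and the integral of $|\dot p|$ is at most $C(K+J)$. By (10) and (14), $D(s_K)\le C(\varepsilon K+\log K)$. Thus (11) gives
$$J\le C(\log K+\varepsilon K+\varepsilon J),$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$ the last term can be absorbed, and (16) becomes $K\le C(\log K+\varepsilon K)$. This is false for a sufficiently small $\varepsilon=\varepsilon_0$ and all large $K$. Hence (15) holds.

*Step 4: Rescaling.* Assume that $p$ is unbounded. Let $K_n\to\infty$, and let $\tau_n\le t_{K_n}$ with $\tau_n\to\omega$. We show that
$$\frac{|p(\tau_n)|\,\delta(\tau_n)}{K_n}\to0,\qquad\frac1{K_n}\int_{\tau_n-1/K_n}^{\tau_n}|\dot y|^2\to0.\tag{17}$$
The argument applies to every subsequence, so we may pass to subsequences freely. In particular, let $(y_{\rm ref}(\tau_n),1/\varphi(\tau_n))\to(y_c,R)$. Then $\mathcal B(y_c,R)$ is a section if $\omega<\infty$, and a limit section if $\omega=\infty$.

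For $s\le0$ and $t=\tau_n+s/K_n$, put
$$Y_n(s):=y(t),\qquad P_n(s):=\frac{p(t)}{K_n},\qquad\kappa_n(s):=\frac1{K_n(1-|z(t)|^2)}.$$
For each $S>0$, these functions are defined on $[-S,0]$ when $n$ is large. By (14), $Y_n$, $Y_n'$, $P_n$ and $\kappa_n$ are bounded independently of $n$ and $S$. Equations (12) become
$$\begin{aligned}M(Y_n)Y_n'&=P_n-\kappa_n(Y_n-y_{\rm ref})+\theta/K_n,\\ P_n'&=G(Y_n,Y_n')+K_n^{-2}(MF+\xi).\end{aligned}\tag{18}$$

By (2) and (14), for every $\varepsilon>0$ and large $n$, the last term has $L^1(-S,0)$-norm at most
$$C\big(\varepsilon S+c_1\sqrt{S/K_n}+S/K_n\big),$$
where $c_1$ depends on $\varepsilon$ but $C$ does not. So this norm tends to zero. By the Arzelà–Ascoli theorem and weak compactness, we may assume that $Y_n\to Y$ and $P_n\to P$ uniformly on every $[-S,0]$, and that $Y_n'\rightharpoonup Y'$ and $\kappa_n\rightharpoonup\kappa$ in every $L^2(-S,0)$.

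Since $\varphi$ and $y_{\rm ref}$ are Lipschitz, $z(\tau_n+s/K_n)\to(Y(s)-y_c)/R$ locally uniformly. Hence $|Y-y_c|\le R$, and $\kappa_n\to0$ locally uniformly on $\{|Y-y_c|<R\}$. This gives all relations in (5) except the equation for $P'$.

For that equation we need strong convergence of $Y_n'$. Fix $S$. On $[\tau_n-S/K_n,\tau_n]$, the bounds (14) imply
$$\tfrac d{dt}\Phi(z)=\varphi^2\langle N,\dot y\rangle+O(K_n)=\varphi(\tau_n)^2\langle N,\dot y\rangle+O(K_n).$$
Consequently,
$$\int_{-S}^0\kappa_n\langle Y_n-y_{\rm ref},Y_n'\rangle\,ds=\frac1{K_n}\int_{\tau_n-S/K_n}^{\tau_n}\langle N,\dot y\rangle\,dt=O\Big(\frac{\log K_n}{K_n}\Big).$$
In the limit, $\kappa\langle Y-y_c,Y'\rangle=0$ almost everywhere, because the derivative of $|Y-y_c|^2$ vanishes almost everywhere on its level set for $R^2$. Multiplying the first equation of (18) by $Y_n'$ therefore gives
$$\int_{-S}^0\langle M(Y_n)Y_n',Y_n'\rangle\to\int_{-S}^0\langle P,Y'\rangle=\int_{-S}^0\langle M(Y)Y',Y'\rangle.$$
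Together with weak convergence, this shows $\int_{-S}^0\langle M(Y)(Y_n'-Y'),Y_n'-Y'\rangle\to0$. So $Y_n'\to Y'$ in $L^2(-S,0)$. As the sequence is uniformly bounded, $G(Y_n,Y_n')\to G(Y,Y')$ in $L^1(-S,0)$.

Thus $(Y,P)$ is a bounded solution of (5) on $(-\infty,0]$, and it is constant by hypothesis. The second limit in (17) follows from $Y_n'\to0$ in $L^2(-1,0)$. Furthermore $P=\kappa(Y-y_c)$, which by (5) implies $P=|P|(Y-y_c)/R$. Since $|p|\delta=\big|p-|p|z\big|$, this is the first limit.

*Step 5: The function $p$ is bounded.* Assume that it is not. On compact subintervals of $[t_0,\omega)$, both $p$ and $\dot y$ are bounded, and $\dot y$ is bounded on $[0,t_0]$. Hence (17) implies, as $K\to\infty$,
$$\max_{[t_0,t_K]}|p|\delta=o(K),\qquad\max_{\tau\le t_K}\int_{\max\{0,\tau-1/K\}}^\tau|\dot y|^2=o(K).$$
An interval of length one is covered by at most $K+1$ intervals of length $1/K$, so $[\dot y]_{t_K}=o(K)$. This contradicts (15). By Step 2, the proof is complete. ∎

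### 3.3 Proof of Proposition 5

Translate so that $y_c=0$. Let $(Y,P)$ be a bounded solution of (5) on $(-\infty,0]$, and put $V:=Y'$. It suffices to show $V=0$.

*Step 1: General estimates.* Since $\kappa\langle Y,V\rangle=0$ almost everywhere,
$$\langle MV,V\rangle=\langle P,V\rangle,\qquad|V|\le C|P|,\qquad|P'|\le C|V|^2\le C|P||V|.\tag{19}$$
So $Y$ and $P$ are Lipschitz, and $\kappa$ is bounded. If $P$ has a zero, then $P\equiv0$ by Gronwall's lemma, and $V=0$. Assume from now on that $P$ has no zero. Put
$$\nu:=P/|P|,\qquad\sigma:=\langle\nu,Y\rangle/R,\qquad\delta:=|\nu-Y/R|.$$
The 2-Lipschitz map $w\mapsto w-|w|Y/R$ vanishes at $\kappa Y=P-MV$. Hence
$$0\le|P|(1-\sigma)\le|P|\delta\le C|V|.\tag{20}$$

*Step 2: If $\int_{-\infty}^0|V|<\infty$, then $V=0$.* By (19), $Y$, $P$ and $\log|P|$ have finite limits at $-\infty$. So $\delta$ has a limit, which is zero by (20). The nonnegative function $E_0:=|P|(1-\sigma)$ therefore tends to zero at $-\infty$, and
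$$E_0'=\langle\nu-Y/R,P'\rangle-\langle P,V\rangle/R\le(C\delta-\mu)|V|^2.$$
On every interval $(-\infty,s_1]$ on which $C\delta\le\mu/2$, it follows that $V=0$, and then $\delta=0$ by (20). By continuity of $\delta$, this extends to $s_1=0$.

*Step 3: Case (a).* The scalar $P$ has constant sign, and $PV\ge0$ by (19). So $Y$ is monotone and bounded, and Step 2 applies.

*Step 4: Case (b).* Put $\zeta:=\Gamma P=V+\kappa\Gamma Y$. Primes on $M$ and $\Gamma$ denote derivatives along $Y$. From $P'=M'V$ and $\Gamma M'=-\Gamma'M$ we obtain
$$\zeta'=\Gamma'(P-MV)=\kappa\Gamma'Y.$$
So $V=\zeta$ is constant on each component of $\{|Y|<R\}$.

If a component is unbounded, then $Y$ is constant on it, and it is the whole half-line. Suppose that a component has a finite left endpoint $s_1$. The straight line enters the open ball at $s_1$, so $\langle Y,\zeta\rangle<0$ there. Then $\langle Y,V\rangle\le\langle Y,\zeta\rangle<0$ almost everywhere shortly before $s_1$, which contradicts $|Y|\le R=|Y(s_1)|$.

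It remains to treat $|Y|\equiv R$. Then $\langle Y,V\rangle=0$, so $\kappa=\langle Y,\zeta\rangle/\langle Y,\Gamma Y\rangle$ and $V$ are Lipschitz, after modification on a null set. With $W:=(\kappa Y)'=\kappa'Y+\kappa V$, we have
$$V'=-\Gamma W,\qquad\langle Y,V'\rangle=-|V|^2.$$
In particular, $|W|\ge\kappa|V|$ and $|W|\ge\mu|V|^2$. Hence
$$\kappa\langle V,V'\rangle-\kappa'|V|^2=-\langle W,\Gamma W\rangle\le-\mu|V|^2(\kappa^2+|V|^2).$$
The planar vector $(\kappa,|V|)$ is nonzero because $P\ne0$. Its polar angle $\psi\in[0,\pi/2]$ is locally Lipschitz. The last inequality says that $\psi'\le-\mu|V|$ where $V\ne0$, and $\psi'=0$ almost everywhere on $\{V=0\}$. So $\int|V|\le\pi/(2\mu)$, and Step 2 applies.

*Step 5: Case (c).* Choose $\lambda>0$ with $(1+\lambda)a<\lambda/R$, and put
$$E:=|P|\big(e^{\lambda(1-\sigma)}-1\big)\ge0.$$
We have $|P|\sigma'=\langle P,V\rangle/R+\langle Y/R-\sigma\nu,P'\rangle$, where $|Y/R-\sigma\nu|\le1$. Since $|P'|\le a\langle MV,V\rangle$, it follows that
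$$E'\le e^{\lambda(1-\sigma)}\big(a+\lambda a-\lambda/R\big)\langle MV,V\rangle\le-\mu|V|^2.$$
By (20), $E\le C|V|$, so also $E'\le-\mu E^2$. A positive value of $E$ would force blow-up in finite backward time. Thus $E\equiv0$ and $V=0$.

*Step 6: Case (d).* For $h>0$, write $\Delta g:=(g(\cdot+h)-g)/h$ and $W:=\Delta Y$. The inequality $\langle w_1,w_1-w_2\rangle\ge\frac12|w_1-w_2|^2$, valid for $|w_1|\ge|w_2|$, gives $\langle\Delta(\kappa Y),W\rangle\ge\frac12\kappa|W|^2$. Taking differences in (5) yields
$$MW'=\Delta P-(\Delta M)V(\cdot+h)-\Delta(\kappa Y).$$
Since $M$ is symmetric,
$$\big(\tfrac12\langle W,MW\rangle\big)'\le\tfrac12\langle W,M'W\rangle+\big\langle W,\Delta P-(\Delta M)V(\cdot+h)\big\rangle-\tfrac12\kappa|W|^2.$$
All factors on the right are uniformly bounded and converge in $L^1_{\rm loc}$ as $h\to0$. Using (4), we find that $E:=\frac12\langle V,MV\rangle$ satisfies
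$$E'\le-\tfrac12\kappa|V|^2$$
in the sense of distributions.

Suppose that $V\not\equiv0$. Then the bounded, essentially nonincreasing function $E$ has a limit $E_\infty>0$ at $-\infty$, and $\kappa$ is integrable near $-\infty$. A subsequence of the translates $(Y,P)(\cdot-n)$ converges locally uniformly on $\mathbb R$ to some $(\bar Y,\bar P)$. The translates of $\kappa$ tend to zero in $L^1_{\rm loc}$, so those of $V$ tend to $\Gamma(\bar Y)\bar P$ in $L^1_{\rm loc}$. Hence $M(\bar Y)\bar Y'=\bar P$ and $\bar P'=G(\bar Y,\bar Y')$. This is a free motion in $\mathcal B$ with constant energy $E_\infty$, a contradiction. ∎

## 4. Mechanical systems and sharpness

Funnels are often wide at first and narrow later. For mechanical systems with linearly bounded perturbations, only the late part matters.

**Theorem 7.** *Consider a mechanical system of class $\mathcal Q^m$. Assume that for every $c_0>0$ there is $c_1>0$ such that $\sup|x_1|\le c_0$ implies*
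$$|f(\mathbf T(x)(t))|\le c_1\Big(1+\max_{[0,t]}|x_2|\Big)\quad\text{for almost all }t\ge t_0.$$
*Let $\varphi\in\mathcal G$, $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R^m)$ and $\hat\theta>0$ be arbitrary, and assume (7). Then every maximal solution of (1), (6) is global, so that $\varphi(t)|e(t)|<1$ for all $t\ge t_0$. If the limit sections are non-trapping, then (ii) and (iii) of Theorem 4 hold as well.*

**Proof.** Steps 1–3 of Section 3.2 apply. Put $\bar v(t):=1+\max_{[0,t]}|\dot y|$. By (15) and (10), $\max_{[t_0,t]}|p|\le C\bar v(t)$. By (9), also $(1-|z|^2)^{-1}+|N|+|\xi|\le C\bar v$.

Let $w:=\Gamma(p-N)=\dot y-\Gamma\theta$ and $E:=\frac12\langle w,Mw\rangle$. Equation (12) gives
$$\dot E=\langle w,G(y,\dot y)\rangle-\tfrac12\langle w,(\partial_{\dot y}M)w\rangle+\langle w,MF+\xi\rangle-\langle w,\dot N\rangle.$$
Since $w-\dot y$ is bounded, (4) shows that the first two terms together are at most $C\bar v^2$. The third term is at most $C\bar v^2$ too.

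For the last term, let $H:=\nabla^2\Phi(z)$. This matrix is symmetric and positive definite, with $|H|\le3(1-|z|^2)^{-2}$. We have $\varphi\dot N=H\dot z-\dot\varphi N$ and $\varphi w=\dot z+b_2$, where $b_2$ is bounded. Completing the square gives
$$-\langle\dot z+b_2,H\dot z\rangle\le\tfrac14\langle b_2,Hb_2\rangle\le C\bar v^2.$$
Altogether, $\dot E(t)\le C\bar v(t)^2\le C(1+\max_{[t_0,t]}E)$.

If $\omega$ were finite, Gronwall's lemma would bound $E$, hence $\dot y$ and $p$. By Step 2 of Section 3.2 this forces $\omega=\infty$. So the solution is global. Steps 4 and 5 of that section then involve only limit sections, which proves the last assertion. ∎

Next we show that a free motion trapped inside the funnel can defeat the controller, however it is tuned.

**Theorem 8.** *Let $Q$ and $\Gamma$ be as in Definition 1, and let $t_0=0$, $y_{\rm ref}\equiv y_c$ and $\varphi\equiv1/R$. Suppose that a free motion $\bar y$ on $[0,\infty)$ satisfies*
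$$\sup|\bar y-y_c|<R,\qquad0<\inf|\bar y'|\le\sup|\bar y'|<\infty.$$
*Take the initial datum $(\bar y(0),\bar y'(0))$, any $\hat\theta$ and $\xi^0$ satisfying (7), and any $\alpha\in[1,2)$. Then there is $d\in L^\infty(\mathbb R_{\ge0},\mathbb R^m)$ such that the system*
$$\ddot y=Q(y,\dot y)+|\dot y|^\alpha d(t)+\Gamma(y)u,$$
*which belongs to $\mathcal Q^m$, has under (6) a maximal solution with unbounded $\dot y$. If $\alpha>1$, this solution has finite escape time.*

**Proof.** Let $\rho$ solve $\dot\rho=\rho^\alpha$, $\rho(0)=1$, on its maximal interval $[0,\omega)$. It is increasing and unbounded, and $\omega<\infty$ if $\alpha>1$. Put $\sigma(t):=\int_0^t\rho$ and $y:=\bar y\circ\sigma$. By homogeneity,
$$\ddot y=Q(y,\dot y)+\rho^\alpha\bar y'(\sigma),\qquad\mu\rho\le|\dot y|\le C\rho.$$
Feed this output into (6). Then $N$ is bounded and $|\dot N|\le C\rho$. By (13) and (8), the filter state exists on $[0,\omega)$ and $|u|\le C\rho$. Hence
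$$d:=|\dot y|^{-\alpha}\big(\rho^\alpha\bar y'(\sigma)-\Gamma(y)u\big)$$
is bounded. Extend it by zero beyond $\omega$. Then $(y,\xi)$ is the required solution. ∎

**Corollary 9.** *Let $Q$ and $\Gamma$ define a mechanical system, and let $y_{\rm ref}\equiv y_c$ and $\varphi\equiv1/R$. Let $R^*\in(0,\infty]$ be the infimum of the radii of those balls about $y_c$ that contain a free motion on $\mathbb R$ with constant positive kinetic energy.*

*If $R<R^*$, then (i)–(iii) of Theorem 4 hold for all $f,\mathbf T$ as in Definition 1 and all data satisfying (7). If $R>R^*$, then for every $\hat\theta>0$ there are such $f$, $\mathbf T$ and data for which (i) fails.*

**Proof.** Such a free motion yields a bounded nonconstant solution of (5) with $\kappa=0$. So $R^*>0$ by Proposition 5(c). The first assertion follows from Proposition 5(d) and Theorem 4, and the second from Theorem 8. ∎

**Example 10 (optimality of the constant and the exponent).** Let $m\ge2$, $\Gamma=I$, $a>0$ and
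$$Q(y,v)=a|v|\,(-v_2,v_1,0,\dots,0)^\top.$$
Then $|G(y,v)|\le a|v|^2$, and there is a circular free motion of radius $1/a$ about any centre. By Theorem 8, the condition $aR<1$ in Proposition 5(c) cannot be replaced by $aR<c$ with any $c>1$.

The exponent two cannot be raised even for $m=1$. This is the phenomenon found by Mazenc et al. (1994). Consider $\ddot y=|\dot y|^\alpha+u$ with $\alpha>2$, and take $y_{\rm ref}=0$, $\varphi=1$, $y(0)=\xi^0=0$ and a large $\dot y(0)=v_0$. In a neighbourhood of $(y,\xi)=0$ we have $|u|\le1$, and hence $\ddot y\ge\dot y^\alpha/2$. There, the elapsed time is at most $2v_0^{1-\alpha}/(\alpha-1)$ and the displacement is at most $2v_0^{2-\alpha}/(\alpha-2)$. For large $v_0$, the pair $(y,\xi)$ thus never leaves the neighbourhood, and the solution has finite escape time.

**Example 11 (mechanical systems for which every funnel is admissible).** Suppose that (4) is strict for $v\neq0$, as in the presence of quadratic drag. Then no free motion has constant positive energy, and all balls are non-trapping.

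The same conclusion holds for the planar two-link arm without any friction. Its inertia matrix depends only on the elbow angle $y_2$. So $\ell:=M_{11}\dot y_1+M_{12}\dot y_2$ is constant along geodesics, and
$$\frac d{dt}\Big(y_1+\int_0^{y_2}\frac{M_{12}}{M_{11}}\Big)=\frac\ell{M_{11}}.$$
A geodesic that is bounded in $\mathbb R^2$ therefore has $\ell=0$. Its energy then equals $\frac12(\det M/M_{11})\dot y_2^2$. If this constant were positive, $y_2$ would be unbounded. Hence Theorem 4 applies for every funnel and every initial velocity, with arbitrary gravity, bounded disturbances and continuous subquadratic friction.

## 5. Higher relative degree

Let $r\ge3$ and consider
$$y^{(r)}=\sum_{i=1}^{r-1}R_iy^{(i)}+f\big(\mathbf T(y,\dots,y^{(r-1)})\big)+\Gamma u,\qquad y|_{[0,t_0]}=y^0\in\mathcal C^{r-1}([0,t_0],\mathbb R^m).\tag{21}$$
The matrices are constant, $\Gamma$ is positive definite, $f$ is continuous, and $\mathbf T$ is causal and locally Lipschitz. With $N_0:=N$, $\xi_r:=u$ and parameters $\vartheta,\hat\theta_i>0$, the controller of Schaa and Berger (2026) is
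$$\boxed{\begin{aligned}\dot\xi_i&=-(r-i)\xi_i+\xi_{i+1},&\qquad\theta_i&=\xi_i+N_{i-1},\\ N_i&=\frac{\theta_i}{\hat\theta_i^2-|\theta_i|^2}\quad(1\le i<r),&u&=-\vartheta N_{r-1}.\end{aligned}}\tag{22}$$
Solutions are defined as in Section 3.

**Theorem 12.** *Assume that for every $c_0>0$ there is $c_1>0$ such that every continuous $x=(x_1,\dots,x_r)$ with $\sup|x_1|\le c_0$ satisfies*
$$\int_s^t|f(\mathbf T(x))|\le c_1\big(1+[x_2]_t^2\big)\qquad\text{for }t_0\le s\le t\le s+1.\tag{23}$$
*Let $\varphi\in\mathcal G$ and $y_{\rm ref}\in W^{1,\infty}(\mathbb R_{\ge0},\mathbb R^m)$, and suppose that $\varphi(t_0)|e(t_0)|<1$ and $|\theta_i(t_0)|<\hat\theta_i$ for $1\le i<r$. Then (21), (22) has a maximal solution, and every maximal solution is global. The signals $u$, $\xi_i$ and $y,\dots,y^{(r-1)}$ are bounded, and $\sup_{t\ge t_0}\varphi(t)|e(t)|<1$.*

**Proof.** Existence and continuation follow as in Step 1 of Section 3.2. Fix a maximal solution, and write $F$ for the nonlinear term along it.

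*Step 1: Reduction to Lemma 6.* Let $a(s):=(s+1)\cdots(s+r-1)$, so that $a(\frac d{dt})\xi_1=u$. Polynomial division gives
$$s^rI-\sum_{i=1}^{r-1}R_is^i=a(s)(sI+L_0)+L_1(s),\qquad\deg L_1\le r-2.$$
Thus $w:=\dot y+L_0y-\Gamma\xi_1$ satisfies $a(\frac d{dt})w=F-L_1(\frac d{dt})y$. Let $k$ be the impulse response of $1/a$, and put
$$p(t):=\Gamma^{-1}\int_{t_0}^tk(t-\tau)F(\tau)\,d\tau.$$
The function $L_1/a$ is stable and strictly proper, and $y$ is bounded. So $w-\Gamma p$ is bounded. Since $\xi_1=\theta_1-N$, we get $\Gamma^{-1}\dot y=p-N+b$ with bounded $b$, and Lemma 6 applies.

Let $K(t):=1+[\dot y]_t^2$. The function $k$ and its derivatives decay exponentially, and $k(0)=0$ because $r\ge3$. Hence (23) gives
$$\max_{[t_0,t]}\big(|p|+|\dot p|\big)+\int_{\max\{t_0,t-2\}}^t|\ddot p|\le CK(t).\tag{24}$$

*Step 2: The function $K$ is bounded.* Otherwise there are $t_n>t_0$ with
$$K_n:=K(t_n)=1+\int_{\max\{0,t_n-1\}}^{t_n}|\dot y|^2\to\infty.$$
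If $t_n\le t_0+2$, put $s_n:=t_0$. If not, choose $s_n\in[t_n-2,t_n-1]$ with $|\dot y(s_n)|^2\le K_n$. By (9), (10) and (24), $D(s_n)\le C\sqrt{K_n}$. So (11) yields
$$K_n\le C\sqrt{K_n}+C\int_{s_n}^{t_n}\delta|\dot p|.\tag{25}$$

Put $P_n(s):=p(\min\{s_n+s,t_n\})/K_n$ for $s\in[0,2]$. By (24), $P_n$, $P_n'$ and the total variation of $P_n'$ are uniformly bounded. By Helly's selection theorem, a subsequence satisfies $P_n\to P$ uniformly and $P_n'\to P'$ in $L^1(0,2)$.

Fix $\varepsilon>0$. Where $|p|\ge\varepsilon K_n$, estimates (10) and (24) give $\delta|\dot p|\le C(1+|\dot y|)/\varepsilon$. This part of the integral in (25) is at most $C\sqrt{K_n}/\varepsilon$. Elsewhere we use $\delta\le2$. Dividing (25) by $K_n$ and letting $n\to\infty$ gives
$$1\le C\int_{\{|P|\le2\varepsilon\}}|P'|,$$
with $C$ independent of $\varepsilon$. As $\varepsilon\to0$, the integral tends to $\int_{\{P=0\}}|P'|=0$, a contradiction.

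*Step 3: The remaining signals.* By Step 2, (24) and (9), we have $\sup|z|<1$, and $\dot y$, $N_0$ and $\dot N_0$ are bounded.

Suppose that $N_{i-1}$ and $\dot N_{i-1}$ are bounded. Then $\xi_i$ is bounded. By (22), $\dot\theta_i+N_i$ is bounded if $i<r-1$, and $\dot\theta_i+\vartheta N_i$ is bounded if $i=r-1$. So (8) gives $\sup|\theta_i|<\hat\theta_i$, and $N_i$, $\dot\theta_i$ and $\dot N_i$ are bounded. By induction, all $\xi_i$ and $u$ are bounded.

Finally, (21) is an observable linear system with bounded output. Its input $F+\Gamma u$ has uniformly bounded $L^1$-norm on intervals of length at most one. A stabilizing output injection shows that the state $(y,\dots,y^{(r-1)})$ is bounded. The continuation argument now gives $\omega=\infty$. ∎

## 6. Conclusion

For relative degree two, the funnel controller with input filter needs neither a constant gain matrix nor a nonlinearity bounded in terms of the output. Within the class $\mathcal Q^m$, it can fail only if the quadratic terms sustain a nonconstant motion of the limit system (5). For mechanical systems with constant reference and funnel, this gives the exact critical radius. It remains open whether non-trapping is also necessary when the sustained motions reach the funnel boundary, and whether output-dependent gains are admissible for higher relative degree.
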